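# A Complete Calculus for Asymmetric Shapley Values on Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Shapley Values (ASV) use a causal graph to divide explained variance among features. Kelen, Petreczky, Kersch and Benczúr showed that a feature can gain credit by being revealed late, and proposed generalized additive models (GAMs) as a partial remedy. We determine what a causal graph guarantees about the resulting method. First, for every directed acyclic graph, with or without hidden variables, we describe the closure of the set of attainable GAM variance reductions by one explicit semidefinite program. Every linear inequality between attributions can therefore be decided from the graph. Second, we derive a sound and complete analogue of d-separation for additive models, a necessary and sufficient condition for the absence of positive interactions, and an exact formula for the worst-case credit of each feature. Finally, we compare with unrestricted models. When all variables are observed causes of the target, unrestricted ASV is reliable exactly on chains, and additive ASV exactly on trees directed towards the target.

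## I. Introduction

Root-cause analysis usually starts from a causal graph drawn by domain experts, while the mechanisms along its edges remain unknown. ASV [2] suits this situation. It reveals causes to a model before their effects, and credits each feature with the improvement it brings.

Kelen et al. [1] studied ASV through variance reduction and found a difficulty. A feature may explain more after its predecessors than it explains alone, so revealing it late increases its credit. They called this a *complex interaction* and proposed to suppress it by fitting GAMs. They proved that two independent features then have no interaction. They also proved that the interaction is nonpositive whenever the two fitted parts of the model have nonnegative covariance.

The first result does not cover causally related features, and the second can be checked only after fitting. Neither uses the graph. In this work we ask what the graph itself implies.

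- **RQ1** Which tables of additive variance reductions can a given causal graph produce?
- **RQ2** Which interactions does the graph exclude, and how much credit can a feature receive?
- **RQ3** On which graphs does the GAM restriction help?

We answer all three. Our main result, Theorem V.1, says that two facts account for every constraint. A variable depends only on the noises of its ancestors. Furthermore, if one vertex carries all the influence of its ancestors on another vertex, then this influence is a function of that one vertex. These facts give linear equations for a family of positive semidefinite matrices, and we show that every solution is a limit of actual causal models.

Section II reviews related work and Section III fixes notation. Section IV derives the two facts, and Section V shows that they are complete. Section VI turns them into graphical criteria for ASV. Section VII treats unrestricted models, and Section VIII discusses practical use. Longer proofs are in the Appendix.

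## II. Related literature

ASV [2] removes the symmetry axiom from SHAP [3]. Applying Shapley weights to explained variance gives Shapley effects [4] and SAGE with squared loss [5]. The closest work to ours is [1], whose definitions we use. More recently, Companeetz et al. [6] gave algorithms for computing ASV for a given model and distribution. Martin and Haufe [7] traced spurious attributions to colliders and proposed an interventional value function. For linear regression, Das and Kempe [8] control the failure of diminishing returns through covariance eigenvalues. These works do not determine the range of attributions that a graph permits.

For ordinary conditional independence, d-separation is sound and complete [9]. Li, Chun and Zhao [10] introduced *additive* conditional independence and showed that it satisfies the semigraphoid axioms. Lee et al. [11] learn causal graphs under the assumption that it agrees with d-separation. Theorem VI.1 identifies the additive independences that a graph implies without such an assumption.

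Kela et al. [12] characterize the covariance matrices of two-layer latent graphs by a semidefinite decomposition over the latent variables. We borrow the idea of one matrix per source. Our setting has arbitrary graphs, and the optimality of a GAM also constrains what a feature must *not* reveal, which a covariance matrix does not record. For full distributions, inflation gives a hierarchy of tests that is complete in the limit [13]. In our problem a single program is exact.

Our constructions use additive secret sharing with one scheme per coalition [14], and one-time pads routed around a vertex, as in secure network communication [15], [16]. We also generalize the cancellation of a dominant noise term in Example 4 of [1].

## III. Background

### A. Causal graphs

Let $G$ be a finite directed acyclic graph on a vertex set $\mathcal V$. One sink $T$ is the *target*, a set $F\subseteq\mathcal V\setminus\{T\}$ consists of the *features*, and all other vertices are hidden. The set $\operatorname{an}(v)$ of ancestors of $v$ includes $v$.

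A *model* on $G$ is a system
$$X_v=f_v(X_{\operatorname{pa}(v)},N_v)$$
with independent noises and measurable mechanisms. Variables take values in standard Borel spaces, so a vertex may be a feature group, as in [1]. Recoding a group injectively as one real number changes nothing below. We write $T$ also for $X_T$, which is real with mean $0$ and variance $1$.

### B. Variance reduction and ASV

Let $V_i$ be the space of centered square-integrable functions of $X_i$. Let $V_S$ be the closure of $\sum_{i\in S}V_i$, and let $P_S$ be the orthogonal projection onto it. Thus $P_ST$ is the best GAM on $S$. The unrestricted and restricted variance reductions are
$$L(S)=\sigma^2\big(E[T\mid X_S]\big),\qquad L^r(S)=\|P_ST\|^2 .$$
They agree on single features. For disjoint $A,B\subseteq F$, the *interaction* is
$$W(A;B)=L(A\cup B)-L(A)-L(B),$$
and $W^r$ is defined in the same way from $L^r$. We omit braces around singletons.

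A *weighting* is a probability distribution on orderings of $F$. If $R_j$ is the set of features preceding $j$, the ASV of $j$ is
$$\phi_j=E\big[L(R_j\cup j)-L(R_j)\big]=L(j)+E\,W(j;R_j).$$
Using $L^r$ gives the *additive ASV* $\phi_j^r$. We count variance reduction as positive credit, which reverses the sign used in [1].

An ordering is *causal* if every feature follows all other features among its ancestors. The possible sets $R_j$ in causal orderings are the *prefixes* of $j$. The *distal* weighting is uniform on causal orderings. Following the criterion of [1], we call ASV *reliable on $G$* if the distal weighting gives $\phi_j\le L(j)$ for every feature and every model. Reliability of additive ASV is defined with $\phi_j^r$.

## IV. Variance reduction on a causal graph

Call a nonempty set $J\subseteq\mathcal V$ a *source*. A vertex $v$ *sees* $J$ if $J\subseteq\operatorname{an}(v)$. The Hoeffding decomposition [17] writes every centered square-integrable function of the noises as an orthogonal sum
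$$h=\sum_J h^J,$$
where $h^J$ is the pure interaction of the noises indexed by $J$.

A real function $\alpha$ on sources acts on such functions by $\alpha h=\sum_J\alpha(J)h^J$. Let $1_v$ be the indicator of the sources seen by $v$. Then $1_vh=E[h\mid N_{\operatorname{an}(v)}]$. Our first fact is that $1_vh=h$ for $h\in V_v$.

For the second fact, call $v$ a *gate* of $k$, written $v\preceq k$, if $v\in\operatorname{an}(k)$ and every directed path from $\operatorname{an}(v)$ to $k$ contains $v$. The gate is *proper* if $v\ne k$. Every vertex is its own gate, and a root is a gate of all its descendants.

For vertex sets $Q$ and $S$, let $\Lambda(Q,S)$ be the linear space of functions $\alpha$ with the following property:

> For each $i\in Q$, on the sources seen by $i$, the function $\alpha$ agrees with a linear combination of the indicators $1_v$ with $v\in S$ and $v\preceq i$.

The combination may depend on $i$, and an empty combination is zero. This space is computed from $G$ by linear algebra. The constant function $1$ always belongs to $\Lambda(S,S)$.

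**Proposition IV.1.** *In every model, $1_vV_k\subseteq V_v$ whenever $v\preceq k$. Consequently,*
$$\alpha V_Q\subseteq V_S\qquad\text{for all }\alpha\in\Lambda(Q,S).\tag{1}$$

*Proof.* Substitute the structural equations into $X_k$ repeatedly, stopping at $X_v$. Every other vertex reached has a path to $k$ avoiding $v$, so it lies outside $\operatorname{an}(v)$. Hence $X_k$ is a function of $X_v$ and of noises outside $\operatorname{an}(v)$. Integrating out those noises leaves a function of $X_v$. This proves the first claim. It follows that $\alpha V_i\subseteq V_S$ for each $i\in Q$, and (1) follows by linearity and continuity. ∎

A separating set with two or more vertices need not constrain a GAM in this way.

**Example 1 (A side effect).** Let $1$ and $2$ be roots, let $3$ and $4$ each have parents $1$ and $2$, and let $3$ be the only parent of $T$. The proper gates of $T$ are $1,2,3$, and those of $4$ are $1,2$.

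Feature $4$ is not a cause of $T$. Each of its prefixes d-separates it from $T$, so $\phi_4=0$ in every model under the distal weighting. Now take independent uniform signs $X_1,X_2$ and put $X_3=X_4=T=X_1X_2$. A GAM on $X_1,X_2$ explains nothing. Whichever of $3$ and $4$ comes first takes all the credit, so $\phi_4^r=1/2$.

## V. A complete description for generalized additive models

Fix a family $\mathcal S$ of subsets of $F$, such as all subsets or those needed for a given weighting. Put $\mathcal Q=\mathcal S\cup\{\{T\}\}$. Let $\mathcal L(G)$ be the closure of the set of tables $(L^r(S))_{S\in\mathcal S}$ over all models on $G$. The following theorem answers RQ1.

**Theorem V.1 (Completeness).** *A table $\ell$ belongs to $\mathcal L(G)$ if and only if there are real positive semidefinite matrices $\Gamma^J$, one for each source and each indexed by $\mathcal Q$, such that*
$$\Gamma^J_{Q,Q}=0\quad\text{if no member of }Q\text{ sees }J,\tag{2}$$
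$$\sum_J\Gamma^J_{T,T}=1,\qquad \sum_J\Gamma^J_{S,S}=\ell(S),\tag{3}$$
$$\sum_J\alpha(J)\big(\Gamma^J_{T,Q}-\Gamma^J_{S,Q}\big)=0\tag{4}$$
*for all $S\in\mathcal S$, $Q\in\mathcal Q$ and $\alpha\in\Lambda(Q,S)$.*

It suffices to impose (4) on a basis of each $\Lambda(Q,S)$, so this is a finite semidefinite program with rational coefficients. The main step is the next proposition. We write $\Pi_U$ for the projection onto a subspace $U$ of a Euclidean space. Functions $\alpha$ act on any orthogonal sum indexed by sources, as in Section IV.

**Proposition V.2 (Realization).** *Let $H=\bigoplus_JH_J$ be a finite-dimensional Euclidean space. For each $Q\in\mathcal Q$, choose $q_Q\in H$ supported on the sources seen by members of $Q$, with $t=q_T$ a unit vector. For $S\subseteq F$, put*
$$U_S=\operatorname{span}\{\alpha q_Q:\ Q\in\mathcal Q,\ \alpha\in\Lambda(Q,S)\}.$$
*There is a sequence of models on $G$, each with a linear isometry $\iota$ from $H$ into its centered random variables, such that $\iota t=T$ and*
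$$\|P_S\iota h-\iota\Pi_{U_S}h\|\longrightarrow0\qquad\text{for all }h\in H,\ S\subseteq F.$$

See Appendices B and C for the proof. By (1), if every coalition $Q$ can fit its vector $q_Q$, then $S$ can fit all of $U_S$. The proposition says that, in the limit, $S$ need not fit anything else in $H$.

*Proof of Theorem V.1.* Given a model, put $q_S=P_ST$ and $q_T=T$, and let $\Gamma^J$ be the Gram matrix of the components $q_Q^J$. Conditions (2) and (3) are immediate. By (1), $\alpha q_Q$ lies in $V_S$. It is therefore orthogonal to $T-P_ST$, which is (4).

For any solution, (4) with $Q=S$ and $\alpha=1$ gives $\ell(S)=\sum_J\Gamma^J_{T,S}\le\sqrt{\ell(S)}$. Hence $\ell(S)\le1$, and the solution set is compact. Its image therefore contains the closure $\mathcal L(G)$.

Conversely, factor a solution as $\Gamma^J_{Q,Q'}=\langle q_Q^J,q_{Q'}^J\rangle$ and apply Proposition V.2. We have $q_S\in U_S$, and (4) says that $t-q_S\perp U_S$. Thus $\Pi_{U_S}t=q_S$, and $L^r(S)\to\|q_S\|^2=\ell(S)$. ∎

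Additive ASV is linear in the table for every weighting, including the uniform weighting of SHAP. Its sharp lower and upper bounds are therefore optimal values of semidefinite programs. By Tarski's theorem [18], it is decidable whether a non-strict linear inequality with rational coefficients in the values $L^r(S)$ holds for all models on $G$.

No finite list of linear inequalities could replace the program.

**Example 2 (A curved boundary).** On the graph of Example 1, every $\ell\in\mathcal L(G)$ with $\ell(1)+\ell(2)=1$ satisfies
$$\ell(\{1,4\})+\ell(\{2,4\})\ge\frac{2}{2-\ell(4)}.$$
Equality is attained for every value of $\ell(4)$ in $[0,1]$, so $\mathcal L(G)$ is not a polytope. The calculation is in Appendix I.

## VI. Analysis of ASV through the graph

The questions in RQ2 can be answered without solving the program. For a vertex $i$ and a vertex set $S$, let $O_S(i)$ be the set of sources seen by $i$ but by no proper gate of $i$ in $S$. Two vertices are *$S$-linked* if their sets $O_S$ intersect.

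Equivalently, they have a common ancestor, and no proper gate of either one that lies in $S$ descends from all their common ancestors. Indeed, it suffices to test the largest source that both see. Links can thus be found in polynomial time.

For disjoint $A,B,S$, say that $S$ *additively separates* $A$ from $B$ if no path of $S$-links within $A\cup B\cup S$ joins $A$ to $B$.

Let $\mathcal C(B\mid S)$ be the union of $O_S(i)$ over all $i$ joined to $B$ by a path of $S$-links within $B\cup S$. Paths of length zero are allowed. Put
$$\mathcal D(B\mid S)=\mathcal C(B\mid S)\cap O_S(T).$$

Following [10], $A$ and $B$ are *additively conditionally independent* given $S$ if $V_{A\cup S}\ominus V_S$ is orthogonal to $V_{B\cup S}\ominus V_S$.

**Theorem VI.1 (Additive separation).** *Let $A,B,S\subseteq F$ be disjoint.*

1. *The sets $A$ and $B$ are additively conditionally independent given $S$ in every model if and only if $S$ additively separates them.*
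2. *In every model,*
$$L^r(S\cup B)-L^r(S)\le\sum_{J\in\mathcal D(B\mid S)}\|T^J\|^2.\tag{5}$$
*The supremum of the left side over all models is $0$ if $S$ additively separates $T$ from $B$, and $1$ otherwise.*

See Appendix E for the proof. The next theorem settles when a positive interaction is possible.

**Theorem VI.2 (Complex interactions).** *For disjoint $A,B\subseteq F$, every model satisfies*
$$W^r(A;B)\le\sum_{J\in\mathcal D(B\mid A)\cap\mathcal D(A\mid B)}\|T^J\|^2.\tag{6}$$
*The following statements are equivalent.*

1. *Some model has $W^r(A;B)>0$.*
2. *The set $\mathcal D(B\mid A)\cap\mathcal D(A\mid B)$ is nonempty.*
3. *Some $w\in A\cup B$ is $(A\cup B)$-linked to $T$ and, within $A\cup B$, is joined to $B$ by a path of $A$-links and to $A$ by a path of $B$-links.*
4. *Along some sequence of models, $L^r(A)\to0$, $L^r(B)\to0$ and $L^r(A\cup B)\to1$.*

See Appendix F for the proof. We call a vertex $w$ as in statement 3 a *witness*. For a fixed pair of coalitions, the graph either excludes positive interaction or allows it to take almost all the variance. Intermediate values appear when we average over orderings.

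**Theorem VI.3 (Worst-case credit).** *For any weighting supported on causal orderings,*
$$\sup\phi_j^r=\max_J\ \Pr\big[J\in\mathcal D(j\mid R_j)\big],\tag{7}$$
$$\sup\big(\phi_j^r-L(j)\big)=\max_J\ \Pr\big[J\in\mathcal D(j\mid R_j)\cap\mathcal D(R_j\mid j)\big].\tag{8}$$
*The suprema are over all models on $G$, and the probabilities are over the ordering. Whether additive ASV is reliable on $G$ can be decided in polynomial time.*

See Appendix G for the proof. For feature $4$ in Example 1, only $J=\{1,2\}$ contributes to (7), and it does so exactly when $3\notin R_4$. The value $1/2$ found there is therefore the worst case.

## VII. Extension to unrestricted models

To answer RQ3, we need the unrestricted counterpart of Theorem VI.2.

**Theorem VII.1.** *Let $A,B\subseteq F$ be disjoint. If $A$ d-separates $T$ from $B$, or $B$ d-separates $T$ from $A$, then $W(A;B)\le0$ in every model. Otherwise, some model has $L(A)=L(B)=0$ and $L(A\cup B)=1$.*

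Neither criterion implies the other. On the graph of Example 1, $W(1;2)$ can equal $1$, whereas $W^r(1;2)$ is always zero. On the same graph, $W(\{1,2\};4)$ is never positive, whereas $W^r(\{1,2\};4)$ can approach $1$, with witness $4$. The GAM restriction can therefore create complex interactions as well as remove them.

In the basic setting of root-cause analysis, the comparison takes a simple form.

**Corollary VII.2 (Chains and trees).** *Suppose that there are no hidden vertices and every feature is an ancestor of $T$.*

1. *ASV is reliable on $G$ if and only if $G$ is a directed path.*
2. *Additive ASV is reliable on $G$ if and only if every feature has exactly one child. Otherwise, some feature has $\sup(\phi_j^r-L(j))=1$.*

See Appendix H for both proofs.

## VIII. Use in practice

Only the coalitions of interest need to appear in $\mathcal S$. The telecommunications graph of [1] requires 62 fitted models, so the matrices in Theorem V.1 have order at most 63. Sources seen by the same vertices can be merged by adding their matrices. The number of remaining sources may still be exponential in the size of the graph.

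Suppose that simultaneous confidence intervals for the values $L^r(S)$ are available. If adding them to (2)–(4) makes the program infeasible, the graph is rejected. If it remains feasible, some model on the graph comes arbitrarily close to satisfying all the intervals. Optimizing over the same feasible set bounds the attributions when only some of the coalition models have been fitted.

These are population statements, and we report no experiments. The sharpness results allow arbitrary mechanisms and shape functions. Smoothness assumptions or bounds on feature dependence may give stronger guarantees.

## IX. Conclusions

We gave an exact semidefinite description, up to closure, of the additive variance reductions that a causal graph permits. It yields complete graphical criteria for additive independence and for complex interactions, together with the worst-case credit of every feature. For fully observed causes, the restriction proposed in [1] extends the reliable graphs from chains to trees directed towards the target. On any graph, Theorem VI.3 identifies before training which features can receive excess credit, and how much.

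## References

[1] D. M. Kelen, M. Petreczky, P. Kersch and A. A. Benczúr, "Theoretical evaluation of asymmetric Shapley values for root-cause analysis," ICDM, 2023. arXiv:2310.09961.

[2] C. Frye, C. Rowat and I. Feige, "Asymmetric Shapley values: incorporating causal knowledge into model-agnostic explainability," NeurIPS, 2020.

[3] S. M. Lundberg and S.-I. Lee, "A unified approach to interpreting model predictions," NeurIPS, 2017.

[4] A. B. Owen, "Sobol' indices and Shapley value," *SIAM/ASA J. Uncertainty Quantification*, 2014.

[5] I. Covert, S. M. Lundberg and S.-I. Lee, "Understanding global feature contributions with additive importance measures," NeurIPS, 2020.

[6] E. Companeetz, S. Cifuentes and S. Abriola, "Beyond Shapley: efficient computation of asymmetric Shapley values," arXiv:2606.25103, 2026.

[7] J. Martin and S. Haufe, "cc-Shapley: measuring multivariate feature importance needs causal context," arXiv:2602.20396, 2026.

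[8] A. Das and D. Kempe, "Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection," ICML, 2011.

[9] D. Geiger, T. Verma and J. Pearl, "Identifying independence in Bayesian networks," *Networks*, 1990.

[10] B. Li, H. Chun and H. Zhao, "On an additive semigraphoid model for statistical networks with application to pathway analysis," *JASA*, 2014.

[11] K.-Y. Lee, T. Liu, B. Li and H. Zhao, "Learning causal networks via additive faithfulness," *JMLR*, 2020.

[12] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves and D. Gross, "Semidefinite tests for latent causal structures," *IEEE Trans. Inf. Theory*, 2020.

[13] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," *J. Causal Inference*, 2020.

[14] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," CRYPTO, 1988.

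[15] D. Dolev, C. Dwork, O. Waarts and M. Yung, "Perfectly secure message transmission," *J. ACM*, 1993.

[16] M. Langberg and M. Effros, "Characterizing positive-rate key-cast (and multicast network coding) with eavesdropping nodes," 2024.

[17] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 1951.

## X. Appendix

### A. Lemma about gates

**Lemma X.1.** *The relation $\preceq$ is transitive. If two gates $v,w$ of the same vertex have a common ancestor, then $v\preceq w$ or $w\preceq v$.*

*Proof.* Let $w\preceq v\preceq k$. A path from $\operatorname{an}(w)\subseteq\operatorname{an}(v)$ to $k$ contains $v$. Its initial segment ending at $v$ contains $w$. Thus $w\preceq k$.

Now let $v,w\preceq k$ have a common ancestor. A path from that ancestor to $k$ contains both, so we may assume $w\in\operatorname{an}(v)$. Any path from $\operatorname{an}(w)$ to $v$ extends to $k$, and the extended path contains $w$. By acyclicity, $w$ cannot occur after $v$. Hence $w\preceq v$. ∎

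### B. Realizing a system of subspaces

**Lemma X.2.** *Let $H=\bigoplus_JH_J$ be finite-dimensional. For each vertex $v$, let $Z_v\subseteq1_vH$ be a subspace. Suppose that $1_vZ_k\subseteq Z_v$ whenever $v\preceq k$, and that $Z_T$ is spanned by a unit vector $t$. Put $Z_S=\sum_{i\in S}Z_i$. Then there are a model on $G$ and a standard Gaussian vector $\xi$ in $H$, on the same probability space, such that $T=\langle t,\xi\rangle$ and*
$$P_S\langle h,\xi\rangle=\langle\Pi_{Z_S}h,\xi\rangle\qquad(h\in H,\ S\subseteq F).$$

*Proof.* The variable $X_k$ will consist of $Y_k=\Pi_{Z_k}\xi$ and finitely many stored elements of $\mathbb R/\mathbb Z$. A value is *available* at $k$ if it is a function of $X_{\operatorname{pa}(k)}$ and $N_k$. It need not be stored there.

*Step 1: what each vertex needs.* Call the sources in $O_{\mathcal V}(k)$ *direct* for $k$. By Lemma X.1, the $\preceq$-maximal proper gates of $k$ have disjoint ancestor sets. Every $h\in Z_k$ therefore decomposes as
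$$h=\sum_{v\text{ maximal proper gate of }k}1_vh+\sum_{J\text{ direct for }k}h^J,\qquad 1_vh\in Z_v.$$
So $Y_k$ is determined by the values $Y_v$ at these gates and the components $\xi^J$ for direct $J$.

*Step 2: delivering one value.* Let $m\in\mathbb R/\mathbb Z$ be available at $u\in\operatorname{an}(k)$. A *plain delivery* stores $m$ at every vertex of a directed path from $u$ to $k$, except $k$. This makes $m$ available at $k$.

Given a vertex $w$, we can *conceal* the delivery from $w$ unless $w$ is a proper gate of $k$ with $u\in\operatorname{an}(w)$. There are two cases.

- If $w=k$, use any plain delivery. If some path from $u$ to $k$ avoids $w$, use a plain delivery along it. In either situation, $w$ stores nothing.
- Otherwise, $u\in\operatorname{an}(w)$, and $w$ is an ancestor of $k$ that is not a gate. Choose $z\in\operatorname{an}(w)$ with a path to $k$ avoiding $w$. Generate a fresh uniform *pad* $\kappa$ at $z$. Deliver it plainly to $w$, and also to $k$ along that path. Deliver $m$ plainly to $w$, and then deliver $m+\kappa$ plainly from $w$ to $k$. Now $m$ is available at $k$, while $w$ stores only $m+\kappa$.

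*Step 3: creating $\xi$.* For each source $J$ and vertex $w$, choose $u\in J$, outside $\operatorname{an}(w)$ if possible. Generate at $u$ an independent uniform *share* $\eta_{J,w}$ with *label* $w$. The sums $\theta_J=\sum_w\eta_{J,w}$ are independent and uniform. Let $\xi^J$ be a Borel function of $\theta_J$ with the standard Gaussian law on $H_J$.

Deliver $\eta_{J,w}$ to every $k$ for which $J$ is direct, concealing each delivery from $w$. This is possible if $u\notin\operatorname{an}(w)$. Otherwise $w$ sees $J$, so $w$ is not a proper gate of such a $k$, and concealment is again possible.

*Step 4: forwarding from gates.* For each $k$ and each maximal proper gate $v$ of $k$, encode $Y_v$ by a Borel injection into $\mathbb R/\mathbb Z$. Using fresh noise at $v$, split the code into shares labelled by $w\in\mathcal V$, uniformly subject to their sum being the code.

Deliver all these shares to $k$, concealing the share labelled $w$ from $w$ whenever $w\ne v$. This is possible because, by Lemma X.1 and maximality, no other proper gate of $k$ descends from $v$. Deliver the share labelled $v$ plainly.

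By Step 1 and induction along a topological order, $Y_k$ and all values stored at $k$ are available at $k$. We have thus defined a model on $G$. The sink $T$ stores no shares or pads, so we may identify $X_T$ with $\langle t,\xi\rangle$.

*Step 5: what one feature reveals.* Fix $w$. Let $\Omega_w$ list

- all shares whose label differs from $w$,
- all pads used to deliver those shares, and
- all masked values $m+\kappa$ used to deliver shares labelled $w$.

Conditionally on $(\theta_J)_J$, these entries are independent and uniform. Indeed, one share has been omitted from each sum, and each listed masked value has its own unlisted pad. Hence $\Omega_w$ is independent of $\xi$.

The only shares labelled $w$ that $w$ stores unmasked are shares of its own $Y_w$. They are determined by $Y_w$ and the other shares. Moreover, $w$ never stores a pad used for a share labelled $w$. Thus $X_w$ is a function of $(Y_w,\Omega_w)$.

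*Step 6: the additive projection.* The variable $\langle\Pi_{Z_S}h,\xi\rangle$ is a sum of linear functions of the $Y_i$ with $i\in S$, so it lies in $V_S$. For each $i\in S$, the Gaussian residual $\langle h-\Pi_{Z_S}h,\xi\rangle$ is independent of $Y_i$. By Step 5, it is independent of $X_i$. It is therefore orthogonal to $V_S$. ∎

### C. Proof of Proposition V.2

We divide each $q_Q$ among the members of $Q$ and cover the parts with large noises that cancel in the sum.

For $Q\in\mathcal Q$, let $Q_J$ be the set of its members that see $J$. Whenever $Q_J$ is nonempty, enlarge $H_J$ by new orthonormal vectors $e_i^{Q,J}$, $i\in Q_J$, and let $\bar e^{Q,J}$ be their average. For $M>0$ and $i\in Q$, put
$$y_i^Q=\sum_{J\text{ seen by }i}\left(\frac{q_Q^J}{|Q_J|}+M\big(e_i^{Q,J}-\bar e^{Q,J}\big)\right).$$
For every vertex $v$, define
$$Z_v=\operatorname{span}\{1_vy_i^Q:\ Q\in\mathcal Q,\ i\in Q,\ v\preceq i\}.$$
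If $w\preceq v\preceq i$, then $1_w1_vy_i^Q=1_wy_i^Q\in Z_w$ by transitivity. Since $T$ is a sink and $y_T^{\{T\}}=t$, we have $Z_T=\mathbb Rt$. Lemma X.2 therefore gives a model for each $M$. With $\iota h=\langle h,\xi\rangle$, it remains to show that $\Pi_{Z_S}h\to\Pi_{U_S}h$ for $h\in H$ as $M\to\infty$.

The elements of $Z_S$ are exactly the vectors
$$y(a)=\sum_Q\sum_{i\in Q}a_i^Q\,y_i^Q,\qquad a_i^Q\in\operatorname{span}\{1_v:v\in S,\ v\preceq i\}.$$
Let $\bar a^Q(J)$ be the average of $a_i^Q(J)$ over $i\in Q_J$, and zero if $Q_J$ is empty. Then $y(a)=u(a)+Mz(a)$, where
$$u(a)=\sum_Q\bar a^Qq_Q,\qquad z(a)=\sum_{Q,J}\sum_{i\in Q_J}\big(a_i^Q(J)-\bar a^Q(J)\big)e_i^{Q,J}.$$
The linear maps $u$ and $z$ do not depend on $M$. Also, $u(a)\in H$ and $z(a)\perp H$.

We have $z(a)=0$ precisely when every $a_i^Q$ agrees with $\bar a^Q$ on the sources seen by $i$. By the definition of $\Lambda(Q,S)$, this gives $u(\ker z)=U_S$. In particular, $U_S\subseteq Z_S$.

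Put $r=h-\Pi_{U_S}h\in H$. The functional $a\mapsto\langle r,u(a)\rangle$ vanishes on $\ker z$. In finite dimension, it is therefore bounded by $K\|z(a)\|$ for a constant $K$ independent of $M$. Hence
$$|\langle r,y(a)\rangle|=|\langle r,u(a)\rangle|\le K\|z(a)\|\le\frac KM\|y(a)\|.$$
We conclude that $\|\Pi_{Z_S}h-\Pi_{U_S}h\|=\|\Pi_{Z_S}r\|\le K/M$. ∎

We will use the following special case. Take $\mathcal S$ to be all subsets of $F$, let $H=H_J=\mathbb Rt$, and choose each $q_Q$ to be $t$ or $0$.

**Lemma X.3.** *Let $T$ see $J$, and let $\mathcal F$ be a family of subsets of $F$, each with a member that sees $J$. There is a sequence of models along which $L^r(S)\to1$ if some $Q\in\mathcal F\cup\{\{T\}\}$ and $\alpha\in\Lambda(Q,S)$ have $\alpha(J)\ne0$, and $L^r(S)\to0$ otherwise. In particular, $L^r(Q)\to1$ for $Q\in\mathcal F$.*

### D. Lemma about links

**Lemma X.4.** *Let $B,S\subseteq F$ be disjoint.*

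1. *Every function in $\Lambda(S\cup B,S)$ vanishes on $\mathcal C(B\mid S)$, and $1-1_{\mathcal C(B\mid S)}$ belongs to $\Lambda(S\cup B,S)$.*
2. *Every function in $\Lambda(T,S)$ vanishes on $O_S(T)$, and $1-1_{O_S(T)}$ belongs to $\Lambda(T,S)$.*

*Proof.* If $v\in S$ is a proper gate of $i$, then $1_v$ vanishes on $O_S(i)$. Therefore, for any $Q$ and $i\in Q$,
$$\alpha\in\Lambda(Q,S)\ \Longrightarrow\ \alpha\text{ is constant on }O_S(i),\text{ and zero there if }i\notin S.\tag{9}$$
Zeros propagate along links, which proves both vanishing claims.

For the membership claims, consider the set consisting of $i$ and its gates in $S$. By Lemma X.1, the members that see a given source form a chain under $\preceq$. That source belongs to $O_S(v)$ exactly for the least member $v$ of the chain. These sets $O_S(v)$ thus partition the sources seen by $i$.

Applied to $v\in S$, this gives
$$1_v=\sum_{w\in S,\ w\preceq v}1_{O_S(w)}.$$
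By induction, $1_{O_S(v)}$ is a combination of the $1_w$ with $w\in S$ and $w\preceq v$.

For $i\in S\cup B$, each part $O_S(v)$ of the partition lies inside $\mathcal C(B\mid S)$ or is disjoint from it. The disjoint parts have $v\in S$. Summing their indicators proves the first membership claim. For $i=T$, summing over all parts other than $O_S(T)$ proves the second. ∎

### E. Proof of Theorem VI.1

Let $c=1_{\mathcal C(B\mid S)}$ and $h\in V_{S\cup B}\ominus V_S$. By (1) and Lemma X.4, $(1-c)h\in V_S$. Hence $\|(1-c)h\|^2=\langle h,(1-c)h\rangle=0$. Thus $V_{S\cup B}\ominus V_S$ is supported on $\mathcal C(B\mid S)$.

*Part 1.* Additive separation is equivalent to $\mathcal C(A\mid S)\cap\mathcal C(B\mid S)=\emptyset$. In that case, the two residual spaces have disjoint supports and are orthogonal.

Conversely, let $J$ lie in the intersection. Apply Proposition V.2 with unit vectors $e\in H_J$ and $t\in H_{\{T\}}$, taking $q_{A\cup S}=q_{B\cup S}=e$ and zero for all other subsets of $F$. Then $e\in U_{A\cup S}\cap U_{B\cup S}$, while $e\perp U_S$ by Lemma X.4. So
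$$\big\langle(P_{A\cup S}-P_S)\iota e,\ (P_{B\cup S}-P_S)\iota e\big\rangle\to1,$$
and the residual spaces are not always orthogonal.

*Part 2.* Let $P=P_{S\cup B}-P_S$. We showed that $P=Pc$. Also, $(1-1_{O_S(T)})T\in V_S$ by (1) and Lemma X.4. Therefore
$$PT=P1_{O_S(T)}T=P1_{\mathcal D(B\mid S)}T,$$
which gives (5).

The set $\mathcal D(B\mid S)$ is empty exactly when $S$ additively separates $T$ from $B$. If it contains $J$, apply Lemma X.3 with $\mathcal F=\{S\cup B\}$. Then $L^r(S\cup B)\to1$, and Lemma X.4 gives $L^r(S)\to0$. ∎

### F. Proof of Theorem VI.2

Put $Q=A\cup B$ and $p=P_QT$, and define
$$a=1_{\mathcal C(B\mid A)},\quad b=1_{\mathcal C(A\mid B)},\quad g_A=1-1_{O_A(T)},\quad g_B=1-1_{O_B(T)}.$$
By (1) and Lemma X.4, $(1-a)V_Q\subseteq V_A$ and $g_AT\in V_A$. It follows that $ag_AT=g_AT-(1-a)g_AT$ also lies in $V_A$.

The vector $h=(1-a)p+ag_AT$ thus belongs to $V_A$. Its two summands are orthogonal, and $\langle T,h\rangle=\|h\|^2$. Consequently,
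$$L^r(A)\ge2\langle T,h\rangle-\|h\|^2=\|(1-a)p\|^2+\|ag_AT\|^2.\tag{10}$$
The same holds with $B,b,g_B$ in place of $A,a,g_A$.

The projections $a$ and $b$ preserve $V_Q$, so they commute with $P_Q$. Hence $\|abp\|\le\|abT\|$, and
$$L^r(Q)\le\|(1-a)p\|^2+\|(1-b)p\|^2+\|abT\|^2.$$
As functions on sources,
$$ab\le ag_A+bg_B+ab(1-g_A)(1-g_B).$$
The last term is the indicator of $\mathcal D(B\mid A)\cap\mathcal D(A\mid B)$. Combining these bounds with (10) proves (6).

Inequality (6) shows that statement 1 implies statement 2. Lemmas X.3 and X.4, with $\mathcal F=\{Q\}$, show that 2 implies 4. Clearly 4 implies 1.

Suppose that $J$ lies in the intersection in statement 2. Among the members of $Q$ that see $J$, choose $w$ minimal in the ancestor order. Then $J\in O_Q(w)\cap O_Q(T)$, since $O_Q=O_A\cap O_B$. The set $O_A(w)$ meets $\mathcal C(B\mid A)$, so $w$ is joined to $B$ by $A$-links. Symmetrically, it is joined to $A$ by $B$-links. This proves statement 3. Conversely, for a witness $w$, every source in $O_Q(w)\cap O_Q(T)$ lies in the intersection. ∎

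### G. Proof of Theorem VI.3

The upper bounds follow by averaging (5) and (6), because $\sum_J\|T^J\|^2=1$.

For the lower bounds, note that a prefix $R$ of $j$ contains every feature that is a proper ancestor of a member of $R\cup j$. Thus
$$O_R(i)=O_F(i)\qquad(i\in R\cup j).\tag{11}$$

Fix $J$, and let $\mathcal P$ be the family of prefixes for which the event in (7), respectively (8), occurs. If $\mathcal P$ is empty, a target independent of all features attains the value zero. Otherwise, apply Lemma X.3 with $\mathcal F=\{R\cup j:R\in\mathcal P\}$.

We claim that $L^r(R')\to0$ for every $R'\in\mathcal P$. Functions in $\Lambda(T,R')$ vanish at $J$, since $J\in O_{R'}(T)$. Now let $R\in\mathcal P$ and $\alpha\in\Lambda(R\cup j,R')$. For $i\in R\cup j$, (11) gives $O_R(i)\subseteq O_{R'}(i)$. By (9), $\alpha$ is constant on each $O_R(i)$, and it is zero on $O_R(j)$. It therefore vanishes on $\mathcal C(j\mid R)$, which contains $J$. This proves the claim.

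The contribution of $j$ thus tends to $1$ for all prefixes in $\mathcal P$ simultaneously. It is nonnegative for the other prefixes, which proves (7). In the case of (8), we also have $J\in\mathcal D(R\mid j)$ for every $R\in\mathcal P$. Lemmas X.3 and X.4 then give $L(j)\to0$, which proves (8).

By (8), additive ASV is unreliable exactly when some feature $j$ and prefix $R$ have a witness $w$. Given $j$ and $w$, put $J=\operatorname{an}(w)\cap\operatorname{an}(T)$. Delete from $F$ the feature $j$, all feature gates of $T$ that see $J$, and all descendants of these features. Call the remaining set $R^*$.

If $w$ is a witness for $R$, then $R\subseteq R^*$, and $R^*$ is again a prefix of $j$. By (11) and the definition of $R^*$, all links required of the witness persist for $R^*$. It therefore suffices to test statement 3 of Theorem VI.2 on those sets $R^*$ that are prefixes. There are at most $|F|^2$ such tests. ∎

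### H. Proofs of Theorem VII.1 and Corollary VII.2

*Theorem VII.1.* If $B$ d-separates $T$ from $A$, then $L(A\cup B)=L(B)$, so $W(A;B)\le0$. The other case is symmetric.

Suppose that neither separation holds. There is a walk from $T$ to some $a\in A$ whose colliders are in $B$ and whose other vertices are outside $B$. To obtain it from a d-connecting path, make a detour from each collider down a shortest directed path to $B$ and back.

Cut the walk at its colliders into segments $0,\dots,m$. At the top of segment $i$, generate an independent uniform bit $r_i$ and copy it down both sides. The collider between segments $i-1$ and $i$ stores only $r_{i-1}+r_i \bmod 2$, and $a$ stores $r_m$. Repeated occurrences of a vertex use separate coordinates.

The bit $r_0$ is available at $T$, independent of $X_B$, and determined by $X_{A\cup B}$. Run an independent copy of the construction with $A$ and $B$ exchanged, producing $r_0'$. Then $T=(-1)^{r_0+r_0'}$ has the required properties. ∎

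*Corollary VII.2.* If every feature has one child, then every feature is a gate of $T$. No $w\in Q$ is then $Q$-linked to $T$, so Theorem VI.2 gives reliability of additive ASV.

Otherwise, some vertex $u$ has two children. Let $j$ be its earliest child in a topological order. Then $j\ne T$. A path from $u$ to $T$ through another child avoids $j$, so $j$ is not a gate of $T$. For every prefix $R$ of $j$, the source $\{j\}$ shows that $j$ is $(R\cup j)$-linked to $T$. Also, $j$ is $\{j\}$-linked to $u\in R$. Thus $\{j\}\in\mathcal D(j\mid R)\cap\mathcal D(R\mid j)$ for every prefix, and (8) equals $1$.

On a directed path, $j$ d-separates its prefix from $T$, so unrestricted ASV is reliable. Any other graph has either vertices $u,j$ as above or two distinct roots $u,j$. In both cases, choose a prefix $R$ of $j$ containing $u$. There is a directed path from $u$ to $T$ avoiding $j$, and one from $j$ to $T$ avoiding $R$. Theorem VII.1 gives a model with $L(j)=0$ in which $j$ contributes $1$ after $R$. Hence $\phi_j>L(j)$. ∎

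### I. Calculation for Example 2

Let $x=L(4)$ and $g_i=L^r(\{i,4\})-L(i)$ for $i=1,2$. The claim is immediate when the limiting value of $x$ is zero. For $x>0$, put
$$u=P_4T/\sqrt x,\qquad u_i=P_iu,\qquad m=\langle T,u_1+u_2\rangle.$$
Since $V_1\perp V_2$,
$$|m-\sqrt x|\le\sqrt{1-L(1)-L(2)},\qquad m^2\le\|u_1\|^2+\|u_2\|^2.$$
The vector $u-u_i$ lies in $V_{\{i,4\}}\ominus V_i$, so $\langle T,u-u_i\rangle\le\sqrt{g_i(1-\|u_i\|^2)}$. Summing and applying Cauchy–Schwarz gives
$$2\sqrt x-m\le\sqrt{(g_1+g_2)(2-m^2)}.$$
In any limit with $L(1)+L(2)\to1$, this becomes $g_1+g_2\ge x/(2-x)$, which is the stated inequality.

For equality, take independent standard Gaussians $X_1,X_2,N$ and put
$$X_3=T=\frac{X_1+X_2}{\sqrt2},\qquad X_4=\sqrt x\,T+\sqrt{1-x}\,N.$$
Then $L(4)=x$ and $g_1=g_2=x/(2(2-x))$. ∎
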